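\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Simulation Complexity of Data-Driven Distributionally Robust Multistage Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to constants in the exponent, how many simulation runs are needed to estimate the nested worst-case expected cost of a $T$-stage policy. The policy is a black box whose total cost lies in $[0,1]$. Suppose that each stage has at most $T$ scenarios and a convex ambiguity set of relative-entropy radius $\lambda/T$, where $\lambda\ge1$, and let $\kappa$ solve $e^{-\lambda/\kappa}+\eps^{1/\kappa}=1$. We give an algorithm that returns an upper confidence bound within $\eps$ of the worst-case cost in $T^{O(\kappa)}$ runs, whatever the state dimension. We prove that every algorithm needs $T^{\Omega(\kappa)}$ runs if the sets satisfy a nondegeneracy condition, $T$ is large, and $\eps$ lies between $1/T$ and a small constant. For the $L_\infty$ sets of Huang, Zhou and Guan, with $R$ scenarios of comparable probability and $N$ historical samples per stage ($N$ at least a constant multiple of $R$), $\lambda$ has order $1+TR/N$. At a fixed small accuracy, the number of runs is then $T^{\Theta(\lambda/\log(1+\lambda))}$. It is polynomial in the horizon exactly when $N=\Omega(TR)$.
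\end{abstract}

\section{Introduction}\label{sec:intro}
Multistage stochastic programs are the standard planning models for hydrothermal systems, and they are usually solved by stochastic dual dynamic programming (SDDP) \cite{PP,Sh}. SDDP supplies a policy and a lower bound on the optimal value. Its iteration complexity is polynomial in the horizon for Lipschitz problems of fixed state dimension \cite{Le}, but a stopping test also needs an upper bound. In the risk-neutral case this is easy. If the total cost lies in $[0,1]$, then $O(\eps^{-2})$ runs of the policy estimate its expected cost within $\eps$, for any horizon and any state dimension.

With nested risk measures \cite{RS} or distributional ambiguity, evaluating even one policy is difficult, because the worst-case distribution at each stage depends on the history. Deterministic bounds based on inner or dual approximations \cite{PMF,CL,ZS} become expensive as the state dimension grows. Statistical bounds have been built from importance sampling \cite{KM}, from the variational form of the risk measure \cite{GSC}, and from the scenario weights of the current cuts \cite{DG}. They do not guarantee a prescribed accuracy for a given policy.

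Nested simulation does give such a guarantee, but its general bounds are exponential in the horizon \cite{KMN,SHK}. Entropy regularization improves the dependence on the accuracy in discounted planning \cite{Gr}. Multilevel Picard methods exploit a nonlinearity that is weak at each time step, under regularity assumptions on the underlying equations \cite{BJK,HJK}. Closest to our algorithm, Bender, G\"artner and Schweizer \cite{BGS} improve supersolutions of convex dynamic programs by successive layers of simulation. To our knowledge, the number of layers that is needed, and the resulting cost, have not been determined.

In data-driven models, the ambiguity sets shrink as data accumulate. Huang, Zhou and Guan \cite{HZG} use $L_\infty$ balls whose radius has order $N^{-1/2}$ for $N$ samples per stage. They rewrite the model with conditional value at risk (CVaR) and solve it by SDDP with a simulated upper bound. In their $52$-stage experiments, the method reaches its iteration limit for every $N\le300$, and stops after fewer than $80$ iterations for $N=9000$. They conclude that more data make the robust problem faster to solve. This suggests two questions. At what rate can historical data be exchanged for simulation? How much data makes an accurate upper bound computable in polynomially many runs?

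Our contribution is to answer both questions for policies that are accessed by simulation. Let $\lambda\ge1$ be $T$ times the relative-entropy radius of a stage, and define $\kappa=\kappa(\lambda,\eps)$ by
\begin{equation}\label{eq:kappa}
e^{-\lambda/\kappa}+\eps^{1/\kappa}=1 .
\end{equation}
For convex ambiguity sets on at most $R$ scenarios, we show that $O(\kappa)$ layers and $(TR)^{O(\kappa)}$ runs suffice (Theorem~\ref{thm:upper}). The algorithm also samples a nearly worst-case path, so it can optimize over convex classes of decision rules (Corollary~\ref{cor:opt}). For nondegenerate sets, large $T$ and $1/T\le\eps\le\eps_0$, we show that $T^{\Omega(\kappa)}$ runs are necessary (Theorem~\ref{thm:lower}). For the sets of \cite{HZG}, with $R\le T$ scenarios of comparable probability, the threshold for polynomial cost at a fixed small accuracy is therefore $N\asymp TR$ (Theorem~\ref{thm:data}). Rare paths alone do not explain this threshold. They force $e^{\Omega(\lambda)}$ runs, which is polynomial at $\lambda=\log T$, whereas the true cost there is $T^{\Theta(\log T/\log\log T)}$.

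Section~\ref{sec:model} states the problem and smooths its dynamic programming equations. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:data} applies both bounds to data-driven ambiguity sets. Section~\ref{sec:end} concludes.

\section{Risk-Averse Policy Evaluation Problem}\label{sec:model}
In this section, we define the problem and derive the inequality on which the algorithm rests. Logarithms are natural, and $\KL(f\|g)=\sum_i f(i)\log(f(i)/g(i))$.

\subsection{Problem Formulation}
There are $T\ge2$ random stages. Stage $t$ has a set $\Omega_t$ of at most $R$ scenarios, where $R\ge2$, a reference distribution $f_0^t$ with full support, and an ambiguity set $\D^t$. A history is a sequence $h=(\xi_1,\dots,\xi_t)$ of length $|h|=t$, and $hi$ is its extension by scenario $i$. A history of length $T$ is a \emph{path}. A fixed policy has total cost $F(\xi)\in[0,1]$ on path $\xi$. Its worst-case expected cost is $V(F)=v(\emptyset)$, where
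\begin{equation}\label{eq:dp}
v(h)=F(h)\quad(|h|=T),\qquad
v(h)=\max_{f\in\D^{t}}\sum_i f(i)\,v(hi)\quad(|h|=t-1).
\end{equation}
This is the objective of \cite{HZG} evaluated at the policy. A law on paths is \emph{admissible} if the conditional law of each $\xi_t$ given the past lies in $\D^t$. By backward induction, $V(F)$ is the maximum of $\E F$ over admissible laws. Hence $V$ is monotone, convex and subadditive.

An algorithm knows the sets $\D^t$. In one \emph{run} it chooses a path $\xi$, possibly adaptively and at random, and observes $F(\xi)$. Let $Q(\eps)$ be the least number of runs with which some algorithm, for every $F$, estimates $V(F)$ within $\eps$ with probability at least $2/3$.

\begin{assump}\label{as:size}
Each $\D^t$ is closed and convex and contains $f_0^t$. For a given $\lambda\ge1$, we have $\KL(f\|f_0^t)\le\rho:=\lambda/T$ for all $t$ and all $f\in\D^t$.
\end{assump}

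The second assumption is used only for the lower bound. It says that $\rho$ does not overstate the ambiguity by more than a constant factor.

\begin{assump}\label{as:spread}
For a constant $c_0\in(0,1/2]$, each stage has an event $A_t\subset\Omega_t$ with $c_0\le f_0^t(A_t)\le1-c_0$ and
$\max_{f\in\D^t}f(A_t)-\min_{f\in\D^t}f(A_t)\ge2c_0\sqrt{\rho}$.
\end{assump}

We record the properties of $\kappa$ that we need. Put $\Lambda=\log(1/\eps)$. For any $\lambda,\Lambda>0$, equation \eqref{eq:kappa} reads $e^{-\lambda/\kappa}+e^{-\Lambda/\kappa}=1$, and its left side increases with $\kappa$. The root is symmetric, increasing and positively homogeneous in $(\lambda,\Lambda)$. In particular, multiplying $\lambda$ or $\Lambda$ by a constant changes $\kappa$ by at most that factor. Let $u_+$ and $u_-$ be the larger and the smaller of $\lambda/\kappa$ and $\Lambda/\kappa$. Since $u_-=-\log(1-e^{-u_+})$,
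\begin{equation}\label{eq:uv}
u_-\le\log2\le u_+,\qquad e^{-u_+}\le u_-\le2e^{-u_+}.
\end{equation}
Thus $\log(1+u_+/u_-)=\Theta(u_+)$, which gives
\begin{equation}\label{eq:order}
\kappa=\Theta\Big(\frac{\lambda}{\log(1+\lambda/\Lambda)}\Big)\ \text{ if }\lambda\ge\Lambda,\qquad
\kappa=\Theta\Big(\frac{\Lambda}{\log(1+\Lambda/\lambda)}\Big)\ \text{ if }\lambda\le\Lambda .
\end{equation}

\subsection{Entropic Smoothing}
For $K>0$, a function $S$ on histories, and $|h|=t-1$, define
\begin{equation}\label{eq:H}
H_KS(h)=\max_{f\in\D^t}\Big\{\sum_i f(i)S(hi)+\frac{\rho-\KL(f\|f_0^t)}{K}\Big\}.
\end{equation}
The maximizer is unique, by strict convexity of $\KL$. The last term lies in $[0,\rho/K]$. Hence $H_KS$ is nonincreasing in $K$ and is at least the corresponding maximum in \eqref{eq:dp}. It is also nondecreasing in $S$.

\begin{proposition}\label{prop:tangent}
If $\pi$ attains the maximum in \eqref{eq:H}, then every function $S'$ satisfies
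\[
H_KS'(h)\le H_KS(h)+\frac1K\log\sum_i\pi(i)\,e^{K(S'(hi)-S(hi))}.
\]
\end{proposition}
\begin{proof}
Let $g$ be the distribution proportional to $f_0^t(i)e^{KS(hi)}$. The objective in \eqref{eq:H} equals a constant minus $\KL(f\|g)/K$, so $\pi$ minimizes $\KL(\cdot\|g)$ over the convex set $\D^t$. Csisz\'ar's inequality \cite{Cs} states that such a minimizer satisfies $\KL(f\|g)\ge\KL(f\|\pi)+\KL(\pi\|g)$ for all $f\in\D^t$. Therefore the objective for $S'$ at $f$ is at most
\[
H_KS(h)+\sum_i f(i)\big(S'(hi)-S(hi)\big)-\frac{\KL(f\|\pi)}K
=H_KS(h)+\frac1K\sum_{i:f(i)>0} f(i)\log\frac{\pi(i)e^{K(S'(hi)-S(hi))}}{f(i)} .
\]
Jensen's inequality completes the proof.
\end{proof}

\section{Solution Approach}\label{sec:alg}
In this section, we construct decreasing upper bounds $S_0,S_1,\dots$ on the function $v$ in \eqref{eq:dp}. Each is computed from the previous one by one layer of simulation. Proposition~\ref{prop:tangent} says that the smoothed operator, written in the variable $e^{KS}$, lies below its tangents. Our update is a sampled Newton step in this variable. The exponential change of variable is familiar from entropy-regularized control \cite{To}, and the link between Newton's method and policy iteration is classical \cite{PB}. We show that a step removes about $\log(1+Ke)/K$ from an error $e$. This logarithm produces the denominator in the first case of \eqref{eq:order}.

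\subsection{Algorithm}
Given an integer $n\le T$, choose $0=t_0<t_1<\dots<t_n=T$ with $t_b-t_{b-1}\le2T/n$. \emph{Block} $b$ consists of the histories with $t_{b-1}\le|h|<t_b$. For these, put $j(h)=t_b-|h|$. Set
\begin{gather*}
B=\frac{2\lambda}{n},\qquad x=\max\{B,\sqrt B\},\qquad a=\frac{\min\{1,\sqrt B\}}4,\qquad y=(1-2a)x,\\
\gamma=\frac{a\log(1+y)}{2T(1+y)},\qquad \mu=1-\frac{(1-a)\log(1+y)}{x+B}\in(0,1).
\end{gather*}
Note that $\rho\,j(h)\le B\le x$. For $h$ in block $b$, the smoothing parameter and the error allowance of iteration $\ell$ are
\[
K_{\ell,b}=x\,a^{n-b}\mu^{-\ell},\qquad \Delta_\ell(h)=\frac{x+\rho\,j(h)}{K_{\ell,b}} .
\]
On paths we put $\Delta_\ell=0$. Since $K_{\ell,b+1}=K_{\ell,b}/a$,
\begin{equation}\label{eq:blockend}
K_{\ell,b}\,\Delta_\ell(h)\le2ax\qquad\text{whenever }|h|=t_b .
\end{equation}

\noindent\textbf{Algorithm 1} (with $k$ iterations and sample size $J$). On paths, let $S_\ell=F$ for every $\ell$. On all other histories, let $S_0=\Delta_0$. For $\ell=0,\dots,k-1$ and $h$ in block $b$, write $K=K_{\ell,b}$ and $j=j(h)$, and define $S_{\ell+1}(h)$ as follows.
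\begin{enumerate}
\item For $h'$ in block $b$, let $\pi_\ell(\cdot|h')$ be the maximizer in $H_KS_\ell(h')$, and let $r_\ell(h')=[S_\ell(h')-H_KS_\ell(h')]^+$.
\item Extend $h$ to the end of the block by drawing scenarios from $\pi_\ell$, which gives $h_0=h,h_1,\dots,h_j$. Let $\widehat M(h)$ be the sample mean, over $J$ independent extensions, that estimates
\[
M(h)=\E\exp\Big(-K\sum_{i=0}^{j-1}r_\ell(h_i)\Big).
\]
\item Put $M^+(h)=\min\{1,\widehat M(h)+(2j-1)\gamma\}$ and $S_{\ell+1}(h)=S_\ell(h)+K^{-1}\log M^+(h)$.
\end{enumerate}
The output is $U=S_k(\emptyset)$.
\medskip

Different pairs $(\ell,h)$ use independent random numbers. A value is computed only when it is first requested, and is then stored. In the analysis we may therefore regard each $S_\ell$ as a random function defined on all histories.

The same quantities define strategies $\sigma_\ell$ for extending a history to a path. Strategy $\sigma_0$ draws from the reference distributions. At $h$ in block $b$, strategy $\sigma_{\ell+1}$ hands control to $\sigma_\ell$ with probability $1-\exp(-K_{\ell,b}r_\ell(h))$. Otherwise it draws the next scenario from $\pi_\ell(\cdot|h)$ and continues in the same way. On reaching length $t_b$, it also hands control to $\sigma_\ell$. Let $L_\ell(h)$ be the expected value of $F$ when $\sigma_\ell$ starts at $h$, with $S_0,\dots,S_k$ held fixed. Every scenario is drawn from a member of the convex set $\D^t$, so these strategies generate admissible laws. In particular, $L_\ell(\emptyset)\le V(F)$.

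\subsection{Convergence Property}
\begin{proposition}\label{prop:conv}
Suppose that $|\widehat M(h)-M(h)|\le\gamma$ at every history and in every iteration. Then, for $0\le\ell\le k$ and $h$ in block $b$,
\begin{equation}\label{eq:inv}
H_{K_{\ell,b}}S_\ell(h)\le S_\ell(h)\le L_\ell(h)+\Delta_\ell(h).
\end{equation}
Consequently, $L_k(\emptyset)\le V(F)\le U\le L_k(\emptyset)+2a^{1-n}\mu^k$.
\end{proposition}
\begin{proof}
The right inequality in \eqref{eq:inv} also holds on paths, where $S_\ell=L_\ell=F$. We use induction on $\ell$.

For $\ell=0$, the right inequality follows from $L_0\ge0$. For the left one, it suffices to check that $K_{0,b}S_0(hi)\le x+\rho(j(h)-1)$ for every $i$. This is an equality if $j(h)\ge2$. If $j(h)=1$, it follows from \eqref{eq:blockend} when $b<n$, and from $K_{0,n}=x$ and $F\le1$ when $b=n$.

Now assume \eqref{eq:inv} for $\ell$ in all blocks. Fix a block $b$, and write $K=K_{\ell,b}$ and $u(h)=Kr_\ell(h)$. Let $\E_\pi$ denote the average over $i\sim\pi_\ell(\cdot|h)$. Within this step, we put $j=0$ and $M=M^+=1$ on histories of length $t_b$. For $h$ in the block, the induction hypothesis and the definition of $M$ give
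\begin{equation}\label{eq:Mrec}
H_KS_\ell(h)=S_\ell(h)-u(h)/K,\qquad M(h)=e^{-u(h)}\,\E_\pi M(hi).
\end{equation}

First, we prove the left inequality for $\ell+1$. We have $M^+\le\min\{1,M+2j\gamma\}$ in the block and at its end. Since $u\ge0$,
\[
e^{-u(h)}\,\E_\pi M^+(hi)\le\min\{1,\ M(h)+2(j(h)-1)\gamma\}\le M^+(h).
\]
Also $S_{\ell+1}(hi)\le S_\ell(hi)+K^{-1}\log M^+(hi)$. At the end of the block this holds because $S_{\ell+1}\le S_\ell$ everywhere. Proposition~\ref{prop:tangent} and \eqref{eq:Mrec} now yield
\[
H_KS_{\ell+1}(h)\le S_\ell(h)+\frac1K\log\big(e^{-u(h)}\,\E_\pi M^+(hi)\big)\le S_{\ell+1}(h).
\]
The inequality persists when $K$ is raised to $K_{\ell+1,b}$.

Second, we prove the right inequality. Let $L'=L_{\ell+1}$ in the block and $L'=L_\ell$ at its end. By the definition of $\sigma_{\ell+1}$,
\begin{equation}\label{eq:Lrec}
L'(h)=e^{-u(h)}\,\E_\pi L'(hi)+(1-e^{-u(h)})L_\ell(h).
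\end{equation}
Define
\[
W(h)=1+x+\rho\,j(h)+K\big(L'(h)-S_\ell(h)\big).
\]
At the end of the block, the induction hypothesis and \eqref{eq:blockend} give $W\ge1+x-2ax=1+y$. For $h$ in the block, abbreviate $u=u(h)$ and $j=j(h)$. We have
\begin{align}
1+x+\rho j+K\big(\E_\pi L'(hi)-S_\ell(h)\big)&\ge\E_\pi W(hi)-u,\label{eq:a}\\
1+x+\rho j+K\big(L_\ell(h)-S_\ell(h)\big)&\ge1,\label{eq:b}
\end{align}
where \eqref{eq:a} holds because $\E_\pi S_\ell(hi)\ge H_KS_\ell(h)-\rho/K=S_\ell(h)-(u+\rho)/K$, and \eqref{eq:b} is the induction hypothesis. Combining them with the weights in \eqref{eq:Lrec} gives
\[
W(h)\ge e^{-u}\,\E_\pi W(hi)+1-(1+u)e^{-u}\ge e^{-u}\,\E_\pi W(hi).
\]
Comparison with \eqref{eq:Mrec}, backward from the end of the block, shows that $W\ge(1+y)M$. Hence $(1+y)M^+\le W+a\log(1+y)$, by the choice of $\gamma$. Using $\log z\le z-1$, we obtain
\[
\log M^+(h)\le W(h)-1-(1-a)\log(1+y)=W(h)-1-(1-\mu)(x+B).
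\]
Therefore
\[
K\big(S_{\ell+1}(h)-L_{\ell+1}(h)\big)\le x+\rho j-(1-\mu)(x+B)\le\mu(x+\rho j)=K\Delta_{\ell+1}(h).
\]
This completes the induction.

Finally, the left inequality in \eqref{eq:inv} and $S_k=F$ on paths imply $S_k\ge v$, by backward induction in \eqref{eq:dp}. The last claim follows because $\Delta_k(\emptyset)\le2x/K_{k,1}=2a^{1-n}\mu^k$.
\end{proof}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{as:size} hold, and let $0<\eps\le1/3$. There are an absolute constant $C$ and a randomized algorithm with the following properties. For every $F$, it makes at most $(TR)^{C\kappa(\lambda,\eps)}$ runs and returns
\begin{enumerate}
\item[(i)] a number $U$ with $\Prob\big(V(F)\le U\le V(F)+\eps\big)\ge1-\eps$;
\item[(ii)] a random path $\xi$ whose law is admissible and satisfies $\E F(\xi)\ge V(F)-2\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $\lambda,\Lambda\ge1$, \eqref{eq:uv} gives $\kappa\ge1$. If $\kappa>T/4$, we run all paths and solve \eqref{eq:dp} exactly, with at most $R^T\le R^{4\kappa}$ runs. Assume now that $\kappa\le T/4$. Then $u_-\ge1/T$, so \eqref{eq:uv} gives $\lambda,\Lambda\le T\log(2T)$. We first find $n\le T$ and $k=O(\kappa)$ with $2a^{1-n}\mu^k\le\eps$.

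If $\lambda\ge\Lambda$, take $n=\lceil\Lambda\rceil$, which is at most $T$ because $\Lambda\le\kappa\log2$. Then $B\ge\lambda/\Lambda\ge1$, $a=1/4$, and $1-\mu=3\log(1+B/2)/(8B)$. By \eqref{eq:order}, it suffices to take
\[
k=O\Big(\frac{n+\Lambda}{1-\mu}\Big)=O\Big(\frac{\lambda}{\log(1+\lambda/\Lambda)}\Big)=O(\kappa).
\]

If $\lambda<\Lambda$, take $n=\lceil4\kappa\rceil$. By \eqref{eq:uv}, $B\le u_-/2\le\eps^{1/\kappa}<1$. With $s=\sqrt B$, we have $a=s/4$, $y=s-s^2/2$, and $a^n\le\eps$. The bounds $\log(1+y)\ge s-s^2$ and $\log(1+y)\ge\log(1+s/2)\ge0.4s$ give $\mu\le\min\{12a,0.85\}$. Considering $a\le1/144$ and $a>1/144$ separately, we find $\mu\le a^{1/40}$. Thus $k=80n$ suffices.

Next, take $J=\lceil\gamma^{-2}\log(2kR^T/\eps)\rceil$. Given $S_\ell$, each $\widehat M(h)$ is an average of $J$ independent variables in $[0,1]$ with mean $M(h)$. There are fewer than $kR^T$ pairs $(\ell,h)$. By Hoeffding's inequality and a union bound, the hypothesis of Proposition~\ref{prop:conv} holds with probability at least $1-\eps$. This proves (i). Generating $\xi$ by $\sigma_k$ proves (ii).

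Finally, $2/T\le B\le2T\log(2T)$, so $J\le(TR)^{O(1)}$. One value of $S_{\ell+1}$ requires at most $JT(R+1)$ values of $S_\ell$, and one value of $S_0$ requires at most one run. Strategy $\sigma_k$ requests at most $(T+k)(R+1)$ values of these functions. The total is $(TR)^{O(k)}$.
\end{proof}

The number of problems \eqref{eq:H} that are solved obeys the same bound, and each is a convex problem in at most $R$ variables. Part (ii) lets us pass from evaluation to optimization, for example over linear decision rules.

\begin{corollary}\label{cor:opt}
In the setting of Theorem~\ref{thm:upper}, let policies be indexed by $w$ in a compact convex set of Euclidean diameter $D$. Suppose that $F(w,\xi)\in[0,1]$ is convex in $w$, and that a run also returns a subgradient of norm at most $G$. Then $\lceil(DG/\eps)^2\rceil(TR)^{O(\kappa)}$ runs produce a point $\bar w$ with $\E V(F(\bar w,\cdot))\le\min_wV(F(w,\cdot))+3\eps$.
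\end{corollary}
\begin{proof}
Take $I=\lceil(DG/\eps)^2\rceil$ projected subgradient steps with step size $D/(G\sqrt I)$. At the iterate $w_i$, use a subgradient of $F(\cdot,\xi^i)$, where $\xi^i$ is the path that Theorem~\ref{thm:upper} returns for $F(w_i,\cdot)$. For a minimizer $w^*$, the regret bound of online gradient descent \cite{Zi} gives $\sum_i[F(w_i,\xi^i)-F(w^*,\xi^i)]\le DG\sqrt I\le I\eps$. Given $w_i$, part (ii) shows that the $i$th term has expectation at least $V(F(w_i,\cdot))-2\eps-V(F(w^*,\cdot))$. By convexity, the average $\bar w$ of the iterates has the stated property.
\end{proof}

\section{Complexity Analysis}\label{sec:lower}
In this section, we prove a matching lower bound under Assumptions~\ref{as:size} and \ref{as:spread}. Implied constants depend only on $c_0$, and $T$ is large in terms of $c_0$.

Write $[p_t-\delta_t,p_t+\delta_t]$ for the range of $f(A_t)$ over $\D^t$, and put $\delta=c_0\sqrt{\lambda/T}$. Assumption~\ref{as:spread} and Pinsker's inequality give $\delta\le\delta_t=O(\delta)$ and $|p_t-f_0^t(A_t)|=O(\delta)$. Our costs depend on the path only through the two-valued variables
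\[
\omega_t=\mathbf 1\{\xi_t\in A_t\}-p_t\in[-1,1].
\]
For such costs, a step of \eqref{eq:dp} maps the values $v_1$ on $A_t$ and $v_0$ off $A_t$ to
\begin{equation}\label{eq:binary}
p_tv_1+(1-p_t)v_0+\delta_t|v_1-v_0| .
\end{equation}

The construction combines two known ideas. The first is to use distributions with different absolute moments that smooth test functions cannot distinguish, as in lower bounds for estimating an $L_1$ norm \cite{LNS}. We obtain them from characteristic functions that agree on an interval \cite[Chapter XV]{Fe}. The second is that orders of indistinguishability multiply under composition, as in \cite{She,BIVW}.

\subsection{Instance Construction}
In this subsection, assume $\lambda\le T^{1/10}$, so that $\delta\le T^{-9/20}$. Let $1\le n\le2T^{1/10}$ and $m=\lfloor T/n\rfloor$. Divide the first $nm$ stages into $n$ consecutive blocks of length $m$. The cost will not depend on the remaining stages.

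Let $\psi$ be the probability density proportional to $(\sin s/s)^6$. It has a finite third absolute moment. Its characteristic function $\chi$ is nonnegative and vanishes outside $(-6,6)$. Hence
\[
\psi_\theta(s)=\psi(s)\big(1+(-1)^\theta\cos8s\big),\qquad\theta\in\{0,1\},
\]
are symmetric probability densities. Their characteristic functions are $\chi_\theta(\nu)=\chi(\nu)+(-1)^\theta[\chi(\nu-8)+\chi(\nu+8)]/2$. These agree on $[-2,2]$, so the two densities have the same variance $\varsigma^2$. Since $\chi_0\ge\chi_1$ and $\chi_0\ne\chi_1$, the absolute moments
\[
\beta_\theta=\int|s|\,\psi_\theta(s)\,ds=\frac1\pi\int\frac{1-\chi_\theta(\nu)}{\nu^2}\,d\nu
\]
satisfy $\beta_1>\beta_0$. Define
\[
\varphi(s)=\int_{-\infty}^{s/m^{1/4}}\psi,\qquad q=\lfloor m^{1/4}/6\rfloor,\qquad
\tau_b=\frac{\beta_0+\beta_1}2\sum_{t\in\text{block }b}\delta_t .
\]

We define distributions $\F^b_\theta$ on $\{0,1\}$-valued functions of blocks $b,\dots,n$. Under $\F_\theta^{n+1}$, the function is the constant $\theta$. For $b\le n$, a function $F$ is drawn from $\F_\theta^b$ as follows.
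\begin{enumerate}
\item Draw independent weights $X_t$ with density $\psi_\theta$, for the stages $t$ in block $b$.
\item For each of the $2^m$ values $\omega$ of this block, independently draw a label $\theta_\omega\in\{0,1\}$ that equals $1$ with probability $\varphi(\omega\cdot X-\tau_b)$.
\item For each $\omega$, independently draw $F(\omega,\cdot)$ from $\F^{b+1}_{\theta_\omega}$.
\end{enumerate}

\begin{proposition}\label{prop:indist}
The output of any algorithm that makes fewer than $(q+1)^n$ runs has the same law under $\F^1_0$ and $\F^1_1$.
\end{proposition}
\begin{proof}
First, the joint law of any $q$ labels in step 2 does not depend on $\theta$. This law is determined by the expectations of products of at most $q$ factors $\varphi(\omega\cdot X-\tau_b)$. As a function of one weight $X_t$, such a product $g$ is bounded on the real line and is entire of exponential type at most $6q/m^{1/4}\le1$. Thus $g\psi$ is bounded, integrable and of exponential type at most $7$. By the Paley--Wiener theorem, its Fourier transform vanishes outside $[-7,7]$. So $\int g(s)\psi(s)\cos8s\,ds=0$, that is, $\int g\psi_0=\int g\psi_1$. Changing the laws of the weights one at a time proves the claim.

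Next, we show by backward induction that the values of $F$ at any fixed set of fewer than $(q+1)^{n+1-b}$ points have the same joint law under $\F^b_0$ and $\F^b_1$. For $b=n+1$ the set is empty. For $b\le n$, group the points by their value $\omega$ in block $b$. Given the labels, the groups are independent. A group of fewer than $(q+1)^{n-b}$ points has a law that does not depend on its label. There are at most $q$ other groups, and the first claim applies to their labels.

Finally, fix the random numbers of the algorithm. A given transcript then occurs exactly when $F$ takes prescribed values at a fixed set of fewer than $(q+1)^n$ points. Its probability does not depend on $\theta$.
\end{proof}

The worst-case distribution depends on the realized labels. The next result shows that it gains little from this. Let $V_b$ denote the composition of the $m$ steps \eqref{eq:binary} of block $b$.

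\begin{proposition}\label{prop:noise}
If $Y=(Y_\omega)$ has independent entries in $[0,1]$, then $0\le\E V_b(Y)-V_b(\E Y)\le O(\delta)$.
\end{proposition}
\begin{proof}
The lower bound is Jensen's inequality. By subadditivity, it remains to bound $\E V_b(Y-\E Y)$. In the recursion for this quantity, let $e_i$ and $s_i^2$ be the largest mean and the largest variance of a value $i$ steps above the leaves. Then $e_0=0$ and $s_0\le1$. The two arguments of \eqref{eq:binary} are independent, and its Lipschitz constants in them are $p_t+\delta_t$ and $1-p_t+\delta_t$. For large $T$, the Efron--Stein inequality gives
\[
s_{i+1}^2\le\big[(p_t+\delta_t)^2+(1-p_t+\delta_t)^2\big]s_i^2\le(1-c_0/2)\,s_i^2 .
\]
By monotonicity, we may raise the means of both arguments to $e_i$. This gives $e_{i+1}\le e_i+\sqrt2\,\delta_ts_i$. Summing the geometric series yields $e_m\le O(\delta)$.
\end{proof}

\begin{proposition}\label{prop:gap}
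Let $c_1=c_0^2(\beta_1-\beta_0)^2/(4\varsigma^2)\in(0,1)$ and $g=(1-e^{-c_1\lambda/n})^{1/2}$. If $g^n\ge T^{-1/20}$, then
\[
\E_{F\sim\F^1_1}V(F)-\E_{F\sim\F^1_0}V(F)\ge g^n/2 .
\]
\end{proposition}
\begin{proof}
Fix a block $b$. Since $\varphi$ is increasing, backward induction shows that $V_b(\varphi(\omega\cdot X-\tau_b))$ is attained by the product law that gives $A_t$ probability $p_t+\delta_t\operatorname{sign}X_t$. Averaging over $X$, we obtain
\[
\alpha_\theta:=\E\,V_b\big(\varphi(\omega\cdot X-\tau_b)\big)=\Prob\Big(\sum_tX_t\omega_t-\tau_b\ge m^{1/4}Z\Big).
\]
Here the $X_t$ have density $\psi_\theta$, the $\omega_t$ follow this product law given $X$, and $Z$ is independent with density $\psi$. The terms $X_t\omega_t$ are independent. They have means $\delta_t\beta_\theta$, variances $\varsigma^2p_t(1-p_t)+O(\delta)$, and bounded third absolute moments. Let $\Phi$ be the standard normal distribution function. The Berry--Esseen theorem, applied conditionally on $Z$, gives
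\[
\alpha_\theta=\Phi\big((2\theta-1)\zeta\big)+O(m^{-1/4}+\delta),\qquad
\zeta=\frac{(\beta_1-\beta_0)\sum_t\delta_t}{2\varsigma\,(\sum_tp_t(1-p_t))^{1/2}}\ge\frac{(\beta_1-\beta_0)\,\delta\sqrt m}{\varsigma}.
\]
The error $m^{-1/4}$ accounts for $Z$, and the error $\delta$ for the perturbation of the variances. Since $m\ge T/(2n)$, we have $\zeta^2/2\ge c_1\lambda/n$. Comparing the planar Gaussian measures of a square and its inscribed disk gives $(2\Phi(\zeta)-1)^2\ge1-e^{-\zeta^2/2}$. Hence $\alpha_1-\alpha_0\ge g-O(m^{-1/4}+\delta)$.

Let $v^b_\theta$ be the mean, under $\F^b_\theta$, of the nested value over blocks $b,\dots,n$. Put $G_b=v_1^b-v_0^b\le1$, so that $G_{n+1}=1$. Given $X$, the nested values of the functions $F(\omega,\cdot)$ are independent and lie in $[0,1]$. Their means are $v_0^{b+1}+G_{b+1}\varphi(\omega\cdot X-\tau_b)$. If $G_{b+1}\ge0$, Proposition~\ref{prop:noise} gives $v_\theta^b=v_0^{b+1}+G_{b+1}\alpha_\theta+O(\delta)$. Therefore
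\[
G_b\ge g\,G_{b+1}-\eta,\qquad\eta=O(m^{-1/4}+\delta)=O(T^{-9/40}).
\]
For large $T$, we have $n\eta=O(T^{-1/8})\le g^n/2$. Backward induction gives $G_b\ge g^{n+1-b}-(n+1-b)\eta\ge g^n/2$ for every $b$. This also justifies the sign condition at each step.
\end{proof}

\subsection{Lower Bound}
\begin{thm}\label{thm:lower}
For every $c_0\in(0,1/2]$ there are constants $c,\eps_0>0$ and $T_0$ with the following property. If Assumptions~\ref{as:size} and \ref{as:spread} hold, $T\ge T_0$ and $1/T\le\eps\le\eps_0$, then
\[
Q(\eps)\ge T^{c\,\kappa(\lambda,\eps)} .
\]
If also $R\le T$, then $Q(\eps)=T^{\Theta(\kappa(\lambda,\eps))}$.
\end{thm}
\begin{proof}
Take $\eps_0=\min\{1/100,\,1-e^{-c_1}\}$.

First, suppose that $\lambda\le T^{1/10}$. Put $\eps'=\max\{\eps,T^{-1/10}\}$, which is at most $\eps_0$ for large $T$, and let $n=\lfloor\kappa(c_1\lambda,\eps')\rfloor$. We have $n\ge1$ because $e^{-c_1\lambda}+\eps'\le1$, and $n\le2T^{1/10}$ by \eqref{eq:uv}. Since $\log(1/\eps')\ge\Lambda/10$, we also have $n=\Omega(\kappa(\lambda,\eps))$. By \eqref{eq:kappa}, $g^n\ge\sqrt{\eps'}\ge T^{-1/20}$. Proposition~\ref{prop:gap} shows that the means of $V(F)$ under $\F^1_0$ and $\F^1_1$ differ by at least $\sqrt{\eps'}/2>4\eps$.

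Repeat an algorithm with $Q(\eps)$ runs $O(\log T)$ times, take the median, and project it onto $[0,1]$. The result is within $\eps$ of $V(F)$ with probability at least $1-1/T$. Its expectation is therefore within $2\eps$ of $V(F)$, for every $F$. So its law differs under $\F^1_0$ and $\F^1_1$, and Proposition~\ref{prop:indist} gives
\[
Q(\eps)\cdot O(\log T)\ge(q+1)^n\ge(m^{1/4}/6)^n\ge T^{n/5}.
\]
Hence $Q(\eps)\ge T^{n/6}$ for large $T$.

Second, suppose that $\lambda>T^{1/10}$. Since $\Lambda\le\log T$, \eqref{eq:order} gives $\kappa\log T=O(\lambda)$. It suffices to show that $Q(\eps)\ge e^{\Omega(\lambda)}$. For $s\in\{-1,1\}^T$, let $F_s$ be the indicator of $\sum_ts_t\omega_t\ge\delta T/2$. Under the product law that gives $A_t$ probability $p_t+s_t\delta_t$, this sum has mean at least $\delta T$. Hoeffding's inequality gives $V(F_s)\ge1-e^{-\delta^2T/2}>2\eps$. For a fixed path and a uniformly random $s$, it gives $\Prob(F_s=1)\le e^{-\delta^2T/8}$.

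An algorithm behaves identically on $F_s$ and on the zero function until it observes a one. A correct algorithm outputs more than $\eps$ with probability at least $2/3$ on $F_s$, and at most $1/3$ on the zero function. Hence $Q(\eps)e^{-\delta^2T/8}\ge1/3$, where $\delta^2T=c_0^2\lambda$.

The last statement follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{Data-Driven Ambiguity Sets}\label{sec:data}
In this section, we apply the two bounds to the sets used for hydrothermal scheduling in \cite{HZG}. With $N$ samples per stage and a fixed normal quantile $z>0$, these are
\begin{equation}\label{eq:sets}
\D^t=\Big\{f\ge0:\ \sum_if(i)=1,\ \|f-f_0^t\|_\infty\le d_t\Big\},\qquad
d_t=z\max_i\sqrt{\frac{f_0^t(i)(1-f_0^t(i))}{N}} .
\end{equation}

\subsection{Sample Size Threshold}
\begin{thm}\label{thm:data}
Fix $z>0$ and $C_0\ge1$. Suppose that every stage has $R$ scenarios, where $2\le R\le T$, that $1/(C_0R)\le f_0^t(i)\le C_0/R$ for all $t$ and $i$, and that $N\ge z^2C_0^3R$. Then, for the sets \eqref{eq:sets}, for $T\ge T_0$ and $1/T\le\eps\le\eps_0$,
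\[
Q(\eps)=T^{\Theta(\kappa(TR/N,\,\eps))}\quad\text{if }N\le TR,\qquad
Q(\eps)\le T^{O(\kappa(1,\eps))}\quad\text{if }N>TR .
\]
The constants $T_0$, $\eps_0$ and the implied constants depend only on $z$ and $C_0$. In particular, for fixed $\eps\le\eps_0$, the number of runs is polynomial in $T$ if and only if $N=\Omega(TR)$.
\end{thm}
\begin{proof}
The smallest reference probability is at most $1/2$, so $z^2/(2C_0RN)\le d_t^2\le z^2C_0/(RN)$. In particular, $d_t\le1/(C_0R)$. For $f\in\D^t$,
\[
\KL(f\|f_0^t)\le\sum_i\frac{(f(i)-f_0^t(i))^2}{f_0^t(i)}\le C_0R^2d_t^2\le\frac{z^2C_0^2R}{N}.
\]
Thus Assumption~\ref{as:size} holds with $\lambda=\max\{1,z^2C_0^2\}\max\{1,TR/N\}$, and Theorem~\ref{thm:upper} gives both upper bounds.

Let $A_t$ consist of $\lfloor R/2\rfloor$ scenarios. Both $A_t$ and its complement have reference probability at least $1/(3C_0)$. Pair each scenario in $A_t$ with a distinct scenario outside it, and move mass $d_t$ within each pair. This changes $f(A_t)$ by $\pm\lfloor R/2\rfloor d_t$, which has order $\sqrt{R/N}$. So Assumption~\ref{as:spread} holds when $N\le TR$, and Theorem~\ref{thm:lower} applies. The last statement follows from \eqref{eq:order}.
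\end{proof}

For fixed $\eps\le\eps_0$, Theorem~\ref{thm:data} gives the following values. For $N>TR$ only the upper bound is asserted, and the two-sided formula in the abstract is to be read with the restriction $N\le TR$.
\begin{center}
\begin{tabular}{l|l}
\hline
Samples per stage $N$ & Number of runs $Q(\eps)$\\
\hline
$RT^{1-\alpha}$, with $0<\alpha<1$ fixed & $\exp(\Theta(T^{\alpha}))$\\
$RT/\log T$ & $T^{\Theta(\log T/\log\log T)}$\\
$cRT$, with $0<c\le1$ fixed & $T^{\Theta(1)}$\\
more than $RT$ & $T^{O(1)}$\\
\hline
\end{tabular}
\end{center}

The upper bound also covers the usual stage risk measure $(1-\beta)\E+\beta\,\mathrm{CVaR}$ with tail mass $\alpha$. Its ambiguity set consists of the distributions $(1-\beta)f_0^t+\beta f$ with $f\le f_0^t/\alpha$. The same bound on $\KL$ gives Assumption~\ref{as:size} with $\lambda=\max\{1,T\beta^2/\alpha\}$.

\subsection{Scope of the Lower Bound}
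Every function $F$ is the cost of a feasible hydrothermal policy. Take one reservoir with ample water, a unit load in the last stage only, and unit thermal cost, and let the policy generate $F(\xi)$ units thermally.

The lower bound also applies to optimal values of convex models whose terminal cost is given by a first-order oracle. Let the state $w\in[0,1]^T$ record the indicators of the events $A_t$, and take the terminal cost
\[
\bar F(w)=\max\Big\{0,\ \max_{w'\in\{0,1\}^T}\big(F(w')-2\|w-w'\|_1\big)\Big\}.
\]
On the cube, $\bar F$ is convex and polyhedral, and it agrees with $F$ at the vertices. At most one vertex satisfies $\|w-w'\|_1<1/2$, so one value of $F$ determines $\bar F(w)$ and a subgradient. The robust value therefore needs as many oracle calls as in Theorem~\ref{thm:lower}, while the risk-neutral value of the same model needs $O(\eps^{-2})$. Faster methods remain possible when they use further structure, such as convex value functions of a few state variables.

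\section{Conclusion}\label{sec:end}
In this paper, we showed that the nested worst-case cost of a black-box policy can be estimated in $(TR)^{O(\kappa)}$ runs, where $e^{-\lambda/\kappa}+\eps^{1/\kappa}=1$. The exponent has the optimal order for nondegenerate ambiguity sets with $R\le T$, for large $T$ and $1/T\le\eps\le\eps_0$. For $L_\infty$ sets with scenarios of comparable probability, historical data thus replace simulation at a definite rate, and the cost at a fixed small accuracy becomes polynomial at $N\asymp TR$. These are worst-case statements. We have not optimized the constants or tested the algorithm numerically, and we do not predict the iteration counts reported in \cite{HZG}.

\end{document}
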